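# Semidifferentiability of Two-Phase Objective Functions across Changes of Topology: Dilations and Level Set Evolutions

Claude

*Autonomous unpublished manuscript*

Hadamard's formula gives the derivative of a *state constrained objective function* when a regular interface is moved by diffeomorphisms. Dilations and level set evolutions are not of this kind: components merge, holes close, and cusps form.

We consider a scalar semilinear equation with bounded data and two constant isotropic conductivities of arbitrary finite contrast, in dimension $N\ge2$. The interface stays away from the outer boundary. It is the zero set of a function that is locally semiconcave or semiconvex, with gradient essentially bounded away from zero. We prove that the objective function is Hadamard semidifferentiable with respect to this function and compute the semidifferential. The states need not be unique, provided the optimal ones are nondegenerate. The key is an $L^2$ bound for the gradient on the interface which is uniform, for instance, over all unions of balls of a given radius in a fixed compact part of the domain.

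For a monotone state equation, we treat the dilations of an *arbitrary compact set* and the level set evolution of a smooth interface with a smooth, compactly supported speed of variable sign. Along both, at all positive times, the objective function is locally Lipschitz, has one-sided derivatives, and is a primitive of Hadamard's expression. In contrast, the metric space of characteristic functions contains a geodesic along which the compliance is continuous and nonconstant, with zero derivative almost everywhere.

*Keywords:* Shape derivative, semidifferential, averaged adjoint, dilation, level set method, transmission problem, semiconcave function.

*2020 Mathematics Subject Classification:* 49Q12, 49Q10, 35B65, 35J25.

## 1. Introduction

The derivative of a functional with respect to a smooth interface between two conductors is classical (see, for instance, Hettlich and Rundell [14]). Polygonal interfaces were treated by Beretta, Francini, and Vessella [4] in 2017 and by Hanke [13] in 2024. A volume expression is available for much rougher sets (Laurain and Sturm [18]). In all these results the perturbed set is a bi-Lipschitz image of the initial one. Changes of topology belong to a separate theory, in which a small or thin inclusion is inserted where the state is regular (Capdeboscq and Vogelius [6], Gangl and Sturm [12]).

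In 2017 Delfour and Sturm [10] viewed both kinds of derivatives as semidifferentials on a metric space of geometries, with dilations among the basic perturbations (see also [9]). Their theorems rest on the *averaged adjoint* of Sturm [24], and their hypotheses concern the limit of a term containing that adjoint. A calculus on the metric space requires this limit at geometries that are themselves singular. Such geometries occur in the dilation of a set and in the level set method [2] whenever two fronts meet. One also needs to know whether the objective function is the integral of its derivative.

For the volume, the answers are known. Stachó [23] showed in 1976 that the volume of the dilations of a compact set has one-sided derivatives at every positive radius. They were described by Hug, Last, and Weil [15] and by Rataj and Winter [22]. Kraft [17] differentiated integrals of given functions along the level set equation.

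With a state equation, the difficulty is that the gradient of the state is unbounded near the interface. Escauriaza, Fabes, and Verchota [11] proved in 1992 that it is square integrable on a Lipschitz interface, with a constant depending on the Lipschitz character. Li and Vogelius [20] in 2000 and Li and Nirenberg [19] in 2003 bounded it for finitely many smooth inclusions that may touch but not overlap. Neither result covers an arbitrary union of balls of equal radius, whose complement can have infinitely many components, cusps, and arbitrarily sharp edges.

In this paper we prove a uniform estimate for such interfaces (Theorem 3.4). Around each point we select a scale $\ell$. Above that scale one phase is so thin that the perturbation technique of [20, 19] applies. At that scale the same phase is star-shaped with a margin $\ell^2$. This margin exactly compensates the error in a Rellich identity from which the affine part of the state has been removed. The estimate allows us to pass to the limit in the averaged adjoint identity (Theorem 4.2), and then to follow the objective function through all the changes of topology of a dilation or of a level set evolution (Theorems 5.1 and 5.2). We only consider scalar equations with two positive isotropic conductivities.

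## 2. Framework

### 2.1. Minimax formulation

Let $D\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain and let $\alpha\ne\beta$ be positive constants. For a measurable $\Omega\subset D$, set $\gamma_\Omega=\beta$ in $\Omega$ and $\gamma_\Omega=\alpha$ elsewhere. For $f\in L^\infty(D)$, let $S_\Omega f\in H_0^1(D)$ be the solution of $-\operatorname{div}(\gamma_\Omega\nabla u)=f$. By De Giorgi's theorem, $S_\Omega$ is bounded from $L^\infty(D)$ into a Hölder space on $\overline D$, uniformly in $\Omega$.

Let $a\in L^\infty(D)$ and let $\rho\in C^1(\mathbb R)$ be bounded. Let $j(x,s)$ be measurable in $x$ and $C^1$ in $s$. On each set $D\times[-M,M]$ we assume that $j$ and $\partial_sj$ are bounded and that $\partial_sj$ is continuous in $s$, uniformly in $x$. The *objective function* is

$$J(\Omega)\overset{\rm def}{=}\inf_{u\in H_0^1\cap L^\infty}\ \sup_{p\in H_0^1}\ \int_D j(x,u)-\gamma_\Omega\nabla u\cdot\nabla p+(a-\rho(u))\,p\;dx .$$

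Equivalently, $J(\Omega)$ is the minimum of $F(u)=\int_Dj(x,u)\,dx$ over the *states*, that is, the solutions of

$$u=S_\Omega(a-\rho(u)). \tag{1}$$

By Schauder's theorem and the Hölder bound, the states form a nonempty compact subset of $C(\overline D)$. We denote by $X(\Omega)$ the set of optimal states. The *adjoint equation* at $u\in X(\Omega)$ is

$$p_u\in H_0^1(D),\qquad-\operatorname{div}(\gamma_\Omega\nabla p_u)+\rho'(u)\,p_u=\partial_sj(\cdot,u). \tag{2}$$

### 2.2. Definitions and problem formulation

A function $\varphi$ is *$\Lambda$-semiconcave* on a ball if $\varphi-\Lambda|\cdot|^2/2$ is concave there. We write $\Omega(\varphi)=\{x\in D:\varphi(x)<0\}$.

**Hypothesis (H1).** The function $\varphi$ is continuous on $\overline D$, and there are $r_0,\kappa,L,\Lambda>0$ such that for each $x$ in $\Sigma=\{\varphi=0\}$:

(i) $B(x,r_0)\subset D$, and either $\varphi$ or $-\varphi$ is $\Lambda$-semiconcave on $B(x,r_0)$;

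(ii) $\kappa\le|\nabla\varphi|\le L$ almost everywhere in $B(x,r_0)$.

**Hypothesis (H2).** For each $u\in X(\Omega)$, the operator on the left-hand side of (2) is injective on $H_0^1(D)$.

If $\rho$ is nondecreasing, the state is unique and (H2) always holds.

Hypothesis (H1) allows critical points. Denoting by $\partial\varphi$ the Clarke gradient, we split $\Sigma$ into

$$\Gamma\overset{\rm def}{=}\{x\in\Sigma:0\notin\partial\varphi(x)\},\qquad Z\overset{\rm def}{=}\Sigma\setminus\Gamma .$$

Changes of topology take place on the closed set $Z$, which can have positive area. On subsets of hypersurfaces, integrals and "almost everywhere" refer to $\mathcal H^{N-1}$.

We shall see in Section 3 that $\Sigma$ has a unit normal $n$ almost everywhere. For $u=S_\Omega f$, the tangential gradient $\nabla_\tau u$ and the flux $\sigma(u)=\gamma_\Omega\partial_nu$ exist almost everywhere on $\Sigma$ and are the same from both sides. *Hadamard's expression* is

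$$\mathcal B(u,p)\overset{\rm def}{=}(\alpha-\beta)\Big(\nabla_\tau u\cdot\nabla_\tau p+\frac{\sigma(u)\,\sigma(p)}{\alpha\beta}\Big).$$

**Definition 2.1.** A family of measurable sets $\Omega_t\subset D$, $t>0$, is a *layered perturbation* of $\Omega=\Omega(\varphi)$ if:

(i) $\Omega_t\triangle\Omega\subset\{|\varphi|\le Ct\}$ for some $C$ and all small $t$;

(ii) for almost every $x\in\Sigma$ there is a measurable $I_x\subset\mathbb R$ such that $\chi_{\Omega_t}(x+ty)\to\chi_{I_x}(y\cdot n(x))$ in $L^1_{\rm loc}(dy)$ as $t\searrow0$.

By Lemma 3.1 below, the constant family satisfies (ii), with sets that we denote $I_x^0$. The *thickness* of the perturbation is

$$\theta(x)\overset{\rm def}{=}\int_{\mathbb R}(\chi_{I_x}-\chi_{I_x^0})\,ds .$$

### 2.3. Summary of the results

(i) Under (H1), Theorem 3.4 bounds the gradient of $S_\Omega f$ in $L^2(\Gamma)$. The geometry enters the bound only through the constants in (H1).

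(ii) Under (H1) and (H2), Theorem 4.2 gives, for every layered perturbation,

$$\lim_{t\searrow0}\frac{J(\Omega_t)-J(\Omega)}t=\min_{u\in X(\Omega)}\int_\Sigma\theta\,\mathcal B(u,p_u). \tag{3}$$

In particular, $\varphi\mapsto J(\Omega(\varphi))$ is Hadamard semidifferentiable at $\varphi$ for the uniform norm (Corollary 4.3).

(iii) For nondecreasing $\rho$, Theorems 5.1 and 5.2 integrate (3) along dilations and level set evolutions.

(iv) Section 5.3 shows that neither the semiconcavity nor the lower gradient bound can be removed from (H1), and that integration of the derivative fails along general geodesics.

## 3. Uniform estimate of the gradient on the interface

### 3.1. Normalization and geometry

Assume (H1) and let $x\in\Sigma$. Replace $\varphi$ by $\pm\varphi(x+r\,\cdot)/(Lr)$, with $r$ small and depending only on $N$ and the constants in (H1). The minus sign exchanges $\alpha$ and $\beta$, since $|\Sigma|=0$ by (H1)(ii). After renaming the constants, we obtain the following situation on the unit ball $B_1$.

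**(N)** The function $\varphi$ is $\Lambda$-semiconcave, $\varphi(0)=0$, $\kappa\le|\nabla\varphi|\le1$, and $\Lambda\le\kappa/(6\sqrt N)$. Moreover $\gamma=\beta$ in $\Omega=\{\varphi<0\}$, $\gamma=\alpha$ in $A=\{\varphi\ge0\}$, and

$$-\operatorname{div}(\gamma\nabla u)=f\ \text{ in }B_1,\qquad\|\nabla u\|_{L^2(B_1)}+\|f\|_\infty\le1 .$$

Under (N), the constants $C$ depend only on $N,\kappa,\alpha,\beta$.

We recall some properties of semiconcave functions [5, Chap. 3]. The gradient is continuous on the set where it exists. The map $\partial\varphi$ is upper semicontinuous, and $\partial\varphi(y)$ is the convex hull of the limits of gradients at points tending to $y$. The directional derivative at $y$ in a direction $e$ is the minimum of $\eta\cdot e$ over $\eta\in\partial\varphi(y)$. Finally,

$$\varphi(z)\le\varphi(y)+\eta\cdot(z-y)+\tfrac\Lambda2|z-y|^2,\qquad\eta\in\partial\varphi(y). \tag{4}$$

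**Lemma 3.1.** *Assume* (N).

(i) *There is a union $\widehat\Gamma$ of at most $2N$ entire Lipschitz graphs, with Lipschitz constants at most $C$, such that $\operatorname{dist}(z,\widehat\Gamma)\le C|\varphi(z)|$ in $B_1$.*

(ii) *Near each point of $\Gamma$, the set $\Sigma$ is a Lipschitz graph separating $\{\varphi<0\}$ from $\{\varphi>0\}$.*

(iii) *At almost every $x\in\Sigma$ there is a unit normal $n$, and $\partial\varphi(x)=[c_1,c_2]\,n$ with $\kappa\le|c_i|\le1$. Hence, locally uniformly in $y$,*

$$\varphi(x+ty)/t\to\varphi_x(y\cdot n),\qquad\varphi_x(s)=\min(c_1s,c_2s). \tag{5}$$

*On $\Gamma$ we orient $n$ out of $\Omega$, and then $c_1>0$. On $Z$ we have $c_1<0<c_2$.*

**Proof.** (i) Set $\kappa'=\kappa/(2\sqrt N)$. For $e\in\{\pm e_1,\dots,\pm e_N\}$, let $Y_e$ be the set of $y\in B_1$ where $\nabla\varphi(y)$ exists and $\nabla\varphi(y)\cdot e\ge2\kappa'$. If $Y_e\neq\varnothing$, define

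$$\varphi_e(z)=\inf_{y\in Y_e}\Big\{\varphi(y)+\nabla\varphi(y)\cdot(z-y)+\tfrac\Lambda2|z-y|^2\Big\},\qquad z\in B_2 .$$

Each function in braces is $2$-Lipschitz on $B_2$ and has slope at least $\kappa'$ in the direction $e$. The same is true of $\varphi_e$. Its zero set therefore lies in an entire graph over $e^\perp$ with Lipschitz constant $2/\kappa'$. Let $\widehat\Gamma$ be the union of these graphs.

The union of the sets $Y_e$ is dense, so (4) gives $\varphi=\min_e\varphi_e$ in $B_1$. Suppose $|\varphi(z)|<\kappa'$ and $\varphi(z)=\varphi_e(z)$. Moving from $z$ along $\pm e$, we reach a zero of $\varphi_e$ within distance $|\varphi(z)|/\kappa'$. In particular $0\in\widehat\Gamma$, which settles the case $|\varphi(z)|\ge\kappa'$.

(ii) By separation and upper semicontinuity, $\varphi$ has slope at least some $c>0$ in a fixed direction near the point.

(iii) Almost every $x\in\Sigma$ is a density point of $\Sigma$ in one of the graphs, and a point where that graph has a tangent plane $n^\perp$. The directional derivative of $\varphi$ at $x$ vanishes on $n^\perp$. Thus every $\eta\in\partial\varphi(x)$ is parallel to $n$. The endpoints of the segment $\partial\varphi(x)$ are limits of gradients, which gives the bounds on $|c_i|$. The signs follow from the definitions of $\Gamma$ and $Z$. □

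Part (i) has two consequences. First,

$$|\{|\varphi|\le h\}\cap B(x,r)|\le Chr^{N-1}\qquad\text{for all }x,\ h>0,\ r>0. \tag{6}$$

Second, disjoint balls $B(x_i,r_i)\subset B_1$ centered on $\Sigma$ satisfy

$$\textstyle\sum_ir_i^{N-1}\le C. \tag{7}$$

### 3.2. Regular points and the Rellich identity

Let $\mathcal N$ be the convolution with the fundamental solution of $-\Delta$. For a function $q$ on a hypersurface, $\mathcal Nq$ is the single layer potential. We use two known results (see also [3, Chap. 2]).

**(P1)** ([7, 25]) Let $M$ be a Lipschitz graph or the boundary of a bounded Lipschitz domain, and let $q\in L^s(M)$, $1<s<\infty$, have compact support. On each side of $M$, the nontangential maximal function of $\nabla\mathcal Nq$ has $L^s$ norm at most $C\|q\|_s$, where $C$ depends only on $N$, $s$, and the Lipschitz character. The nontangential limits exist almost everywhere. Their tangential parts agree, and their normal parts are $(\pm\frac12+K^*)q$, where $K^*$ is the Neumann–Poincaré operator and the plus sign corresponds to the interior.

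**(P2)** ([11]) On the connected boundary of a bounded Lipschitz domain, $\lambda+K^*$ is invertible in $L^2$ for every real $\lambda$ with $|\lambda|>\frac12$.

**Lemma 3.2.** *Assume* (N). *The nontangential limits $\nabla u^-$ from $\Omega$ and $\nabla u^+$ from $A$ exist almost everywhere on $\Gamma$ and belong to $L^2_{\rm loc}(\Gamma)$. They have the form*

$$\nabla u^-=\nabla_\tau u+\sigma(u)\,n/\beta,\qquad\nabla u^+=\nabla_\tau u+\sigma(u)\,n/\alpha .$$

*With $q=\partial_nu^--\partial_nu^+$, we have*

$$-\Delta u=f/\gamma+q\,\mathcal H^{N-1}|_\Gamma\quad\text{in }B_1\setminus Z. \tag{8}$$

*For every $V\in C^1_c(B_1\setminus Z;\mathbb R^N)$,*

$$(\beta-\alpha)\int_\Gamma\nabla u^+\!\cdot\nabla u^-\;V\cdot n=\int\gamma\big(|\nabla u|^2\operatorname{div}V-2DV\nabla u\cdot\nabla u\big)+2fV\cdot\nabla u\;dx. \tag{9}$$

**Proof.** Let $x\in\Gamma$. Choose a bounded Lipschitz domain $O$ with connected boundary that coincides with $\Omega$ in a ball around $x$. Let $\zeta$ be a cutoff supported in that ball and equal to $1$ near $x$. In $\mathbb R^N$,

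$$-\operatorname{div}(\gamma_O\nabla(\zeta u))=\gamma_Of_1+(\beta-\alpha)u\,\partial_n\zeta\;\mathcal H^{N-1}|_{\partial O},$$

where $f_1=\zeta f/\gamma-2\nabla u\cdot\nabla\zeta-u\Delta\zeta\in L^2$. The function $P=\mathcal Nf_1$ belongs to $H^2_{\rm loc}$ and is $C^1$ near $x$. By (P2) there is $q\in L^2(\partial O)$ such that

$$\big(\tfrac{\alpha+\beta}2+(\beta-\alpha)K^*\big)q=(\beta-\alpha)(u\,\partial_n\zeta-\partial_nP).$$

Then $\zeta u-P-\mathcal Nq$ is an entire solution of the homogeneous equation with at most logarithmic growth. By Liouville's theorem it is constant. Now (P1) gives the limits, their form, and (8).

Off $\Sigma$, the volume integrand in (9) is the divergence of $\gamma|\nabla u|^2V-2\gamma(V\cdot\nabla u)\nabla u$. The normal component of this field on either side of $\Gamma$ is

$$\big(\gamma|\nabla_\tau u|^2-\sigma(u)^2/\gamma\big)V\cdot n-2\sigma(u)\,V\cdot\nabla_\tau u .$$

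Localize $V$ by a partition of unity, integrate up to translates of the graph on both sides, and let the translations tend to zero. The maximal function in (P1) justifies the limit, and the difference of the two normal components gives (9). □

Lemma 3.2 gives no bound that is uniform as one approaches $Z$.

### 3.3. Scales at which one phase is thin

**Lemma 3.3.** *Assume* (N). *Let $x\in\Sigma\cap B_{1/2}$ and $\ell\ge0$. Suppose that $\varphi\le26r^2$ in $B(x,r)$ whenever $\ell<r\le\frac12$. For these radii, the mean value $\xi_r$ of $\nabla u$ on $B(x,r)$ satisfies*

$$|\xi_r|\le C,\qquad\int_{B(x,r)}|\nabla u-\xi_r|^2\le Cr^{N+1}. \tag{10}$$

**Proof.** Let $B=B(x,r)$. By (6), $|A\cap B|\le Cr^{N+1}$. Denote by $e(r)$ the quadratic mean of $|\nabla u-\xi_r|$ on $B$, and set $b(r)=1+|\xi_r|$. Write $u(y)-\xi_r\cdot y=u_1+u_2$, where

$$u_2\in H_0^1(B),\qquad-\operatorname{div}(\gamma\nabla u_2)=f+\operatorname{div}((\gamma-\beta)\xi_r).$$

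The quadratic mean of $|\nabla u_2|$ is at most $C\sqrt r\,b(r)$, and $\operatorname{div}(\gamma\nabla u_1)=0$.

Let $h$ be harmonic in $B'=B(x,r/2)$ with $h=u_1$ on $\partial B'$. Meyers' theorem [21] bounds the $L^s$ mean of $|\nabla u_1|$ on $B'$ by $C$ times its quadratic mean on $B$, for some $s>2$. By Hölder's inequality there is $\delta>0$ such that

$$\|\nabla(u_1-h)\|_{L^2(B')}\le C\|\nabla u_1\|_{L^2(A\cap B')}\le Cr^\delta\|\nabla u_1\|_{L^2(B)} .$$

The interior estimates for $h$ now give, for $0<\lambda\le\frac14$,

$$e(\lambda r)\le C(\lambda+\lambda^{-N/2}r^\delta)\,e(r)+C_\lambda\sqrt r\,b(r),\qquad b(\lambda r)\le b(r)+\lambda^{-N/2}e(r).$$

Fix $\lambda$, and then $r_*\le\frac12$, so that $C(\lambda+\lambda^{-N/2}r_*^\delta)\le\sqrt\lambda/2$. With $\tilde e(r)=e(r)/\sqrt r$ we get, for $\ell<r\le r_*$,

$$\tilde e(\lambda r)\le\tfrac12\tilde e(r)+C_1b(r),\qquad b(\lambda r)\le b(r)+C_1\sqrt r\,\tilde e(r).$$

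Hence $M=\max(\tilde e,2C_1b)$ satisfies $M(\lambda r)\le(1+2C_1^2\sqrt r)M(r)$. The product of these factors over a geometric sequence of radii converges, and $M\le C$ on $[\lambda r_*,\frac12]$. So $M\le C$ on $(\ell,\frac12]$. □

### 3.4. Main estimate

**Theorem 3.4.** *Let $\varphi$ satisfy* (H1), *and let $u=S_{\Omega(\varphi)}f$ with $f\in L^\infty(D)$. There are $r_1,C>0$, depending only on $D,\alpha,\beta$ and the constants in* (H1), *such that the layers*

$$U_h=\{z:\ |\varphi(z)|\le h,\ \operatorname{dist}(z,\Sigma)<r_1\}$$

*satisfy*

$$\int_\Gamma\big(|\nabla u^+|^2+|\nabla u^-|^2\big)+\sup_{h>0}\frac1h\int_{U_h}|\nabla u|^2dx\le C\|f\|_\infty^2, \tag{11}$$

$$\lim_{M\to\infty}\ \sup_{h>0}\frac1h\int_{U_h\cap\{|\nabla u|>M\}}|\nabla u|^2dx=0. \tag{12}$$

*Moreover, every point of $Z$ is an $L^2$-Lebesgue point of $\nabla u$.*

**Proof.** Let $r$ be the radius used in the normalization and set $r_1=r/8$. A bounded number of balls $B(x_i,r/4)$, $x_i\in\Sigma$, cover the $r_1$-neighborhood of $\Sigma$. It is therefore enough to assume (N) and prove the assertions in $B_{1/4}$.

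(i) *Selection of the scale.* For $x\in\Sigma\cap B_{1/2}$, define

$$\ell(x)=\max\Big\{\ell\in[0,\tfrac1{20}]:\ \max_{\overline B(x,\ell)}\varphi\ge26\,\ell^2\Big\}.$$

Lemma 3.3 applies with $\ell=\ell(x)$. For radii up to $\frac1{20}$ this follows from the definition, and for larger radii from the Lipschitz bound.

If $x\in Z$, then (4) with $\eta=0$ gives $\ell(x)=0$. Thus (10) holds at all scales, the means $\xi_r$ converge, and $x$ is an $L^2$-Lebesgue point. If $x\in\Gamma$, then $\varphi$ grows linearly in some direction, so $\ell(x)>0$.

(ii) *Star-shapedness.* Let $x\in\Gamma\cap B_{1/2}$, $\ell=\ell(x)$, and $B=B(x,6\ell)$. Choose $x_0\in\overline B(x,\ell)$ with $\varphi(x_0)\ge26\ell^2$. For $y\in\Sigma\cap B$ and $\eta\in\partial\varphi(y)$, inequality (4) gives

$$\eta\cdot(x_0-y)\ge26\ell^2-\tfrac12(7\ell)^2\ge\ell^2 .$$

Consequently $B\cap Z=\varnothing$. By Lemma 3.1(iii),

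$$n(y)\cdot(x_0-y)\ge\ell^2\quad\text{almost everywhere on }\Gamma\cap B. \tag{13}$$

(iii) *Estimate on one ball.* Take $V(y)=\zeta(y)(x_0-y)$ in (9), where $\zeta\in C_c^\infty(B)$, $0\le\zeta\le1$, $\zeta=1$ on $B(x,5\ell)$, and $|\nabla\zeta|\le2/\ell$. Then $|V|\le C\ell$ and $|DV|\le C$. We claim that the right-hand side of (9) is $O(\ell^{N+1})$.

Put $\xi=\xi_{6\ell}$. From (10) and $|A\cap B|\le C\ell^{N+1}$ we get

$$\int_B|\nabla u-\xi|^2+\int_{A\cap B}(1+|\nabla u|^2)+\int_B|f||V|(1+|\nabla u|)\le C\ell^{N+1}. \tag{14}$$

So we may drop the term containing $f$ and replace $\gamma$ by $\beta$. It remains to estimate $\int Q(\nabla u,\nabla u)$, where

$$Q(\eta,\eta')=\eta\cdot\eta'\operatorname{div}V-DV\eta\cdot\eta'-DV\eta'\cdot\eta .$$

Since $V$ has compact support, $\int Q(\xi,\xi)=0$. Therefore

$$\int Q(\nabla u,\nabla u)=\int Q(\nabla u-\xi,\nabla u-\xi)+2\int Q(\xi,\nabla u).$$

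The first term is controlled by (14). In the second, integration by parts gives $\int(\xi\cdot\nabla u)\operatorname{div}V=\int DV\xi\cdot\nabla u$. Testing the equation with $V\cdot\xi$, we then find

$$\beta\int Q(\xi,\nabla u)=-\beta\int\nabla u\cdot\nabla(V\cdot\xi)=-\int fV\cdot\xi+(\alpha-\beta)\int_A\nabla u\cdot\nabla(V\cdot\xi).$$

This is also controlled by (14), and the claim is proved.

The product $\nabla u^+\cdot\nabla u^-=|\nabla_\tau u|^2+\sigma(u)^2/(\alpha\beta)$ is comparable to $|\nabla u^+|^2+|\nabla u^-|^2$. By (9) and (13),

$$\int_{\Gamma\cap B(x,5\ell)}\big(|\nabla u^+|^2+|\nabla u^-|^2\big)\le C\ell^{N-1}.$$

(iv) *Summation.* Vitali's covering lemma provides disjoint balls $B(x_i,\ell(x_i))$ whose fivefold enlargements cover $\Gamma\cap B_{1/2}$. Summing the last estimate and using (7), we obtain the first half of (11) on $B_{1/2}$. In particular $\|q\|_{L^2(\Gamma\cap B_{1/2})}\le C$.

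(v) *The set $Z$ is removable in* (8). The distribution $T=\Delta u+f/\gamma+q\mathcal H^{N-1}|_\Gamma$ on $B_{1/2}$ is supported in $Z$. Let $\zeta\in C_c^\infty(B_{1/2})$, and let $\{x_i\}$ be a maximal $\varepsilon$-separated subset of $Z\cap\operatorname{supp}\zeta$. By (7) it has at most $C\varepsilon^{1-N}$ points.

Choose nonnegative $\zeta_i\in C_c^\infty(B(x_i,3\varepsilon))$ with $|\nabla\zeta_i|\le C/\varepsilon$ and $\sum\zeta_i\le1$, with equality near $Z\cap\operatorname{supp}\zeta$. Then $\langle T,\zeta\rangle=\sum_i\langle T,\zeta\zeta_i\rangle$. By (10) at $x_i$,

$$|\langle\Delta u,\zeta\zeta_i\rangle|=\Big|\int(\nabla u-\xi_{3\varepsilon})\cdot\nabla(\zeta\zeta_i)\Big|\le C_\zeta\,\varepsilon^{N-1/2}.$$

These terms add up to $O(\sqrt\varepsilon)$. The other two parts of $T$ are finite measures that do not charge $Z$, so their contribution also tends to zero. Hence $T=0$.

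(vi) *The layers.* Restrict $q$ to $\Gamma\cap B_{1/2}$. By (v), $u-\mathcal Nq$ has bounded Laplacian in $B_{1/2}$, and its gradient has $L^1$ norm at most $C$ there. Thus $|\nabla u-\nabla\mathcal Nq|\le C$ in $B_{1/4}$.

By (6), the measures $\mu_h=h^{-1}\chi_{B_{1/4}\cap\{|\varphi|\le h\}}\,dx$ satisfy $\mu_h(B(x,r))\le Cr^{N-1}$ for all balls. They are therefore Carleson measures for each graph of $\widehat\Gamma$, uniformly in $h$. Carleson's lemma bounds the $L^s(\mu_h)$ norm of a function by the $L^s$ norm of its nontangential maximal function. Splitting $q$ among the graphs and using (P1), we get

$$\|\nabla\mathcal Nq\|_{L^s(\mu_h)}\le C\|q\|_{L^s},\qquad s=2,4 .$$

The case $s=2$ completes (11).

Finally, split $q$ into a bounded function and a function of small $L^2$ norm. This splits $\nabla u$ into a part bounded in $L^4(\mu_h)$ and a part small in $L^2(\mu_h)$, uniformly in $h$. Since $\mu_h\{|\nabla u|>M\}\le C/M^2$, (12) follows. □

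At a point of $Z$ one phase has density one. We define $\nabla_\tau u$ and $\sigma(u)$ there from the Lebesgue value of $\nabla u$ and the conductivity of that phase.

Return to the original variables, and let $\varphi_x$ still denote the limit in (5). It is linear on each half-line, with slopes of modulus at least $\kappa$. We have $I_x^0=\{\varphi_x<0\}$. Let $\gamma_x^0$ equal $\beta$ on $I_x^0$ and $\alpha$ elsewhere. For almost every $x\in\Sigma$, Lemma 3.2 and Theorem 3.4 give

$$\nabla u(x+ty)\to u_x(y)\overset{\rm def}{=}\nabla_\tau u(x)+\frac{\sigma(u)(x)}{\gamma^0_x(y\cdot n)}\,n\qquad\text{locally in measure}. \tag{15}$$

## 4. Semidifferentiability via the averaged adjoint

### 4.1. The linear equation

Let $\Omega,\Omega'$ be measurable, and set $u=S_\Omega f$, $p=S_\Omega g$, and $w=S_{\Omega'}g-p$. The equations give

$$\operatorname{div}\big(\gamma_{\Omega'}\nabla w+(\gamma_{\Omega'}-\gamma_\Omega)\nabla p\big)=0,\qquad\|\nabla w\|_{L^2(D)}\le C\|\nabla p\|_{L^2(\Omega\triangle\Omega')}, \tag{16}$$

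$$\int_Dg\,(S_{\Omega'}-S_\Omega)f=\int_D(\gamma_\Omega-\gamma_{\Omega'})\nabla u\cdot(\nabla p+\nabla w). \tag{17}$$

If $\Omega=\Omega(\varphi)$ with (H1) and $\Omega\triangle\Omega'\subset U_h$, it follows from (11) that

$$\|\nabla w\|^2_{L^2}\le Ch\|g\|^2_\infty,\qquad\Big|\int_Dg\,(S_{\Omega'}-S_\Omega)f\Big|\le Ch\|f\|_\infty\|g\|_\infty. \tag{18}$$

To find the limit we unfold the layer, in the spirit of the method of [8].

**Proposition 4.1.** *Assume* (H1), *and let $\Omega_t$ be a layered perturbation of $\Omega=\Omega(\varphi)$. For all $f,g\in L^\infty(D)$,*

$$\lim_{t\searrow0}\frac1t\int_Dg\,(S_{\Omega_t}-S_\Omega)f=\int_\Sigma\theta\,\mathcal B(S_\Omega f,S_\Omega g).$$

**Proof.** Write $\gamma=\gamma_\Omega$, $\gamma_t=\gamma_{\Omega_t}$, $L_t=\Omega_t\triangle\Omega$, and $w_t=S_{\Omega_t}g-p$. Extend $u,p,w_t$ by zero outside $D$. Since $\varphi$ is continuous on $\overline D$, we have $L_t\subset U_{Ct}$ for small $t$. Let $\widehat\Gamma$ now be the finite union of the graphs coming from the covering in the proof of Theorem 3.4. Then $L_t$ lies within distance $Ct$ of $\widehat\Gamma$.

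(i) *Unfolding.* For a function $H$ on $\mathbb R^N$, set $H^\sharp(x,y)=H(x+ty)$, $x\in\widehat\Gamma$, $y\in\mathbb R^N$. By Fubini's theorem,

$$\int_{\widehat\Gamma}\int_{B_R}H^\sharp\,dy=\frac1t\int H\,\omega_t\,dz,\qquad\omega_t(z)=\frac{\mathcal H^{N-1}(\widehat\Gamma\cap B(z,Rt))}{t^{N-1}}\le CR^{N-1}. \tag{19}$$

Let $\gamma^1_x$ equal $\beta$ on $I_x$ and $\alpha$ elsewhere. We regard $\gamma_x^0$ and $\gamma_x^1$ as functions of $y$ through $s=y\cdot n$. They differ only for $|s|\le C$, by Definition 2.1(i) and (5).

For almost every $x\in\Sigma$, $\gamma^\sharp\to\gamma_x^0$ and $\gamma_t^\sharp\to\gamma_x^1$ locally in measure. For $x\in\widehat\Gamma\setminus\Sigma$, $\chi_{L_t}^\sharp(x,\cdot)$ vanishes on $B_R$ when $t$ is small. By (12) and (19), the functions $|(\chi_{L_t}\nabla u)^\sharp|^2$ are uniformly integrable. Thus (15) and Vitali's convergence theorem give

$$(\chi_{L_t}\nabla u)^\sharp\to\chi_\Sigma(x)\,\chi_{\{\gamma_x^0\ne\gamma_x^1\}}\,u_x\quad\text{strongly in }L^2(\widehat\Gamma\times B_R) \tag{20}$$

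for every $R$. The same holds for $p$.

(ii) *The corrector.* By (18) and (19),

$$\int_{\widehat\Gamma}\int_{B_R}|(\nabla w_t)^\sharp|^2\le CR^{N-1}.$$

Along a subsequence, $(\nabla w_t)^\sharp$ converges weakly on every $\widehat\Gamma\times B_R$ to a field $W$ with the same bound. Test (16) with $\zeta((z-x)/t)$, $\zeta\in C_c^\infty(\mathbb R^N)$. Multiply by a bounded function of $x\in\Sigma$, integrate, and pass to the limit. For almost every $x\in\Sigma$, the field $W(x,\cdot)$ is a gradient and

$$\operatorname{div}_y\big(\gamma_x^1W+(\gamma_x^1-\gamma_x^0)p_x\big)=0\quad\text{in }\mathbb R^N .$$

A particular solution is the gradient field

$$W^0=\Big(\frac1{\gamma_x^1}-\frac1{\gamma_x^0}\Big)\sigma(p)\,n,$$

which is bounded and supported in a slab. Hence $W-W^0=\nabla h$ with $\operatorname{div}(\gamma_x^1\nabla h)=0$. By Fatou's lemma,

$$\liminf_{R\to\infty}R^{-N}\int_{B_R}|\nabla h|^2=0$$

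for almost every $x$. The tangential derivatives of $h$ solve the same equation, since $\gamma^1_x$ depends only on $s$. De Giorgi's local boundedness estimate on large balls shows that they vanish. Then $h$ depends only on $s$ and $\gamma_x^1h'$ is constant, hence zero. So $W=W^0$ on $\Sigma\times\mathbb R^N$, whatever the subsequence.

(iii) *The limit.* Fix $R$ so large that $L_t$ lies within $Rt/2$ of $\widehat\Gamma$ and $\gamma_x^0=\gamma_x^1$ for $|s|>R/2$. Then $\omega_t\ge c>0$ on $L_t$.

At almost every $x\in\Sigma$, the set $\widehat\Gamma$ has approximate tangent plane $n^\perp$. So $\omega_t^\sharp$ converges to the area $\omega(s)$ of the slice $B_R\cap\{y\cdot n=s\}$. Apply (19) to the integrand on the right of (17) divided by $\omega_t$. Using (20) and (ii), we find that the required limit is

$$\int_\Sigma\int_{B_R}\frac{(\gamma_x^0-\gamma_x^1)\,u_x\cdot(p_x+W^0)}{\omega(y\cdot n)}\,dy=\int_\Sigma\int_{\mathbb R}(\gamma_x^0-\gamma_x^1)\Big(\nabla_\tau u\cdot\nabla_\tau p+\frac{\sigma(u)\sigma(p)}{\gamma_x^0\gamma_x^1}\Big)ds .$$

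Where $\gamma_x^0\ne\gamma_x^1$, their product is $\alpha\beta$. Finally, $\int(\gamma_x^0-\gamma_x^1)\,ds=(\alpha-\beta)\theta(x)$. □

### 4.2. Main theorem

**Theorem 4.2.** *Let $\varphi$ satisfy* (H1) *and let $\Omega=\Omega(\varphi)$ satisfy* (H2). *Then $X(\Omega)$ is finite, and* (3) *holds for every layered perturbation $\Omega_t$ of $\Omega$.*

**Proof.** (i) *Branches of states.* Write $S_t=S_{\Omega_t}$ and $S_0=S_\Omega$. By (18) and the uniform Hölder bound, $S_t\to S_0$ in the norm of operators from $L^\infty(D)$ to $C(\overline D)$.

Let $u\in X(\Omega)$. By (H2) and the Fredholm alternative, $I+S_0\rho'(u)$ is invertible on $C(\overline D)$. By the contraction principle, for small $t\geq 0$, equation (1) for $\Omega_t$ has exactly one solution $u^t$ in a fixed neighborhood of $u$, and $u^t\to u$. In particular the points of the compact set $X(\Omega)$ are isolated, so $X(\Omega)$ is finite.

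We have $J(\Omega_t)\le F(u^t)\to J(\Omega)$. By compactness, every sequence of optimal states with $t\to0$ therefore has a subsequence converging to an element of $X(\Omega)$. Hence, for small $t$,

$$J(\Omega_t)=\min_{u\in X(\Omega)}F(u^t).$$

(ii) *The averaged adjoint.* Fix $u\in X(\Omega)$. Following [24, 10], set

$$\rho_t=\int_0^1\rho'(u+\lambda(u^t-u))\,d\lambda,\qquad j_t=\int_0^1\partial_sj(\cdot,u+\lambda(u^t-u))\,d\lambda .$$

These functions converge uniformly to $\rho'(u)$ and $\partial_sj(\cdot,u)$. So the averaged adjoint equation

$$p^t=S_ty^t,\qquad y^t=j_t-\rho_tp^t$$

has a unique solution for small $t$. Moreover $y^t\to y^0$ in $L^\infty$, where $S_0y^0=p_u$.

With $f=a-\rho(u)$, subtraction of the state equations gives

$$u^t-u+S_t\big(\rho_t(u^t-u)\big)=(S_t-S_0)f .$$

Multiply by $y^t$, integrate, and use the symmetry of $S_t$:

$$F(u^t)-F(u)=\int_Dj_t\,(u^t-u)=\int_Dy^t\,(S_t-S_0)f. \tag{21}$$

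By (18), replacing $y^t$ by $y^0$ changes the last integral by $o(t)$. Proposition 4.1 gives

$$F(u^t)=J(\Omega)+t\int_\Sigma\theta\,\mathcal B(u,p_u)+o(t).$$

It remains to take the minimum over the finite set $X(\Omega)$. □

**Corollary 4.3.** *Assume* (H1) *and* (H2). *Let $\psi\in C(\overline D)$, and let $\varphi_t$ be any measurable functions such that $(\varphi_t-\varphi)/t\to\psi$ uniformly. Then* (3) *holds for $\Omega_t=\Omega(\varphi_t)$, with*

$$\theta(x)=\int_{\mathbb R}\big(\chi_{\{\varphi_x+\psi(x)<0\}}-\chi_{\{\varphi_x<0\}}\big)\,ds .$$

*Thus $\varphi\mapsto J(\Omega(\varphi))$ is Hadamard semidifferentiable at $\varphi$ in $C(\overline D)$. If $\varphi$ is semiconcave with $|\nabla\varphi|=1$ near $\Sigma$, the semidifferential is*

$$dJ(\varphi;\psi)=\min_{u\in X(\Omega)}\Big\{-\int_\Gamma\psi\,\mathcal B(u,p_u)-2\int_Z\max(\psi,0)\,\mathcal B(u,p_u)\Big\}. \tag{22}$$

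**Proof.** By (5), $\varphi_t(x+ty)/t\to\varphi_x(y\cdot n)+\psi(x)$, and the limit vanishes on at most two hyperplanes. So the perturbation is layered. In the last case $\varphi_x(s)=s$ on $\Gamma$ and $\varphi_x(s)=-|s|$ on $Z$. □

**Remark 4.4.** Formula (22) displays two sources of nonlinearity in $\psi$. One is the multiplicity of the optimal states. The other is the opening of a new thin layer along $Z$, and it is present even when the state is unique. In the singleton case, the contribution of $W^0$ is the extra term $R$ of [10, Thm. 3.1].

**Remark 4.5.** Suppose that $\rho$ is nondecreasing. Then $\rho_t\ge0$, so (21) holds for any two measurable sets. The maximum principle bounds $p^t$, and hence $y^t$, independently of these sets. By (18), under (H1),

$$|J(\Omega')-J(\Omega(\varphi))|\le Ch\qquad\text{whenever }\ \Omega'\triangle\Omega(\varphi)\subset U_h. \tag{23}$$

Here $C$ depends on $\varphi$ only through the constants in (H1).

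## 5. Applications and counterexamples

In this section $\rho$ is nondecreasing.

### 5.1. Dilations of an arbitrary compact set

Let $E\subset D$ be compact and nonempty, with distance function $d_E$, and let $E_r=\{d_E<r\}$. Denote by $Z_r$ the set of points of $\{d_E=r\}$ that lie in the convex hull of their nearest points in $E$. Denote by $\Gamma_r$ the rest of $\{d_E=r\}$. Let $\mathcal B_r$ be Hadamard's expression for the state and adjoint state of $E_r$.

**Theorem 5.1.** *Let $\rho$ be nondecreasing. The function $g(r)=J(E_r)$ is locally Lipschitz on $(0,\operatorname{dist}(E,\partial D))$. At every point of this interval it has the one-sided derivatives*

$$g'_+(r)=\int_{\Gamma_r}\mathcal B_r,\qquad g'_-(r)=\int_{\Gamma_r}\mathcal B_r+2\int_{Z_r}\mathcal B_r .$$

*It is differentiable outside a countable set that depends only on $E$. For $r<r'$ in the interval,*

$$J(E_{r'})-J(E_r)=\int_r^{r'}\!\!\int_{\Gamma_s}\mathcal B_s\;ds .$$

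**Proof.** The function $\varphi=d_E-r$ has unit gradient almost everywhere off $E$, and it is $(2/r)$-semiconcave on balls contained in $\{d_E>r/2\}$. So (H1) holds, with constants that are locally uniform in $r$. Its sets $\Gamma$ and $Z$ are $\Gamma_r$ and $Z_r$. Formula (22) with $\psi=\mp1$ gives the two derivatives.

Each point of $E_{r+h}\setminus E_r$ lies within $h$ of $\{d_E=r\}$. Hence this set is contained in $U_h$ for $h<r_1$, and (23) gives the Lipschitz bound and the integral formula.

The sets $Z_r$ are disjoint. They lie in the set where $d_E$ is not differentiable in $\mathbb R^N\setminus E$, which is countably $(N-1)$-rectifiable [5, Chap. 4]. So only countably many of them have positive area. □

### 5.2. The level set equation

Let $v\in C_c^\infty(D)$, with no sign condition. Let $\varphi_0\in C^\infty(\overline D)$ be nonzero on $\partial D$ and have nonzero gradient on its zero set. Let $\Phi$ be the viscosity solution of

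$$\partial_t\Phi+v\,|\nabla\Phi|=0,\qquad\Phi(0,\cdot)=\varphi_0 .$$

It has the following control representation (see [17]). For a measurable $b\colon[0,1]\to\overline B_1$, let $Y_b(t,x)$ be the value at $s=1$ of the solution of $y'=t\,v(y)\,b(s)$, $y(0)=x$. Then

$$\Phi(t,x)=\begin{cases}\min_b\varphi_0(Y_b(t,x))&\text{if }v(x)\ge0,\\ \max_b\varphi_0(Y_b(t,x))&\text{if }v(x)\le0.\end{cases} \tag{24}$$

In this subsection, $\Omega_t,\Gamma_t,Z_t,\mathcal B_t$ are the objects associated with $\Phi(t,\cdot)$.

**Theorem 5.2.** *Let $\rho$ be nondecreasing. The function $g(t)=J(\Omega_t)$ is Lipschitz on every interval $[0,T]$. For every $t>0$,*

$$g'_+(t)=\int_{\Gamma_t}v\,\mathcal B_t,\qquad g'_-(t)=\int_{\Gamma_t}v\,\mathcal B_t+2\int_{Z_t}v\,\mathcal B_t,$$

$$J(\Omega_t)-J(\Omega_0)=\int_0^t\!\!\int_{\Gamma_s}v\,\mathcal B_s\;ds .$$

**Proof.** (i) *Verification of* (H1). For $t\le T$, the functions $\varphi_0\circ Y_b$ are bounded in $C^2$ with respect to $(t,x)$, uniformly in $b$. By (24), $\Phi$ is Lipschitz. It is locally semiconcave in $(t,x)$ where $v>0$, and locally semiconvex where $v<0$.

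At a point where $v\neq0$ and $\nabla\Phi$ exists, $\nabla\Phi=(D_xY_b)^\top\nabla\varphi_0(Y_b)$ for an optimal $b$. The matrices $D_xY_b$ have uniformly bounded inverses, and $|\nabla\varphi_0|$ is bounded below where $|\varphi_0|$ is small. Hence $|\nabla\Phi|$ is bounded below at such points near $\{\Phi=0\}$.

It remains to consider zeros of $\Phi$ at a point $x_0$ with $v(x_0)=0$. There $\varphi_0(x_0)=0$. The characteristics are

$$y'=v(y)\,\eta/|\eta|,\qquad\eta'=-|\eta|\nabla v(y),\qquad y(0)=x,\quad\eta(0)=\nabla\varphi_0(x).$$

For $x$ near $x_0$, $\eta$ never vanishes. At $x=x_0$ we have $y\equiv x_0$, and $M=D_xy$ solves the linear equation $M'=(\eta\otimes\nabla v)M/|\eta|$. So $M$ is always invertible. The characteristics therefore define a smooth solution $\Psi$, with nonzero gradient, near $[0,T]\times\{x_0\}$.

Controlled trajectories $y'=v(y)b$ that start close to $x_0$ stay close to it up to time $T$, and $v$ keeps its sign along them. We have

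$$\frac d{ds}\Psi(t-s,y(s))=v\,\big(|\nabla\Psi|+\nabla\Psi\cdot b\big).$$

This has the sign of $v$ and vanishes for $b=-\nabla\Psi/|\nabla\Psi|$. By (24), $\Phi=\Psi$ near $[0,T]\times\{x_0\}$.

By compactness of the zero set, $\Phi(t,\cdot)$ satisfies (H1) uniformly for $t\in[0,T]$.

(ii) *Lipschitz continuity.* By (24) and dynamic programming, $\Phi(t+h,x)$ is a value of $\Phi(t,\cdot)$ at the end of a trajectory of length at most $h\|v\|_\infty$ starting at $x$. So $\Omega_{t+h}\triangle\Omega_t$ lies within $h\|v\|_\infty$ of the zero set of $\Phi(t,\cdot)$. It is contained in $U_{Ch}$ for small $h$, and (23) applies.

(iii) *The thickness.* Let $t>0$, and let $x$ be a zero of $\Phi(t,\cdot)$ at which Lemma 3.1(iii) applies. Suppose first that $\Phi$ is semiconcave near $(t,x)$. By the equation, the limits at $(t,x)$ of its space-time gradients have the form $(-v(x)|\eta|,\eta)$ with $\eta\ne0$. Hence

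$$\frac{\Phi(t\pm h,x+hy)}h\to\min_\eta\big(\eta\cdot y\mp v(x)|\eta|\big).$$

These vectors $\eta$ generate the Clarke gradient of $\Phi(t,\cdot)$ at $x$, so they are parallel to $n$.

On $\Gamma_t$ they are positive multiples of $n$, which gives $I_x=\{s<\pm v\}$ and $\theta=\pm v$. On $Z_t$ both signs occur and $v>0$. There $\theta=0$ forward in time and $\theta=-2v$ backward in time.

In the semiconvex case the minimum is replaced by a maximum and $v<0$ on $Z_t$. The values of $\theta$ are given by the same formulas. Thus $h\mapsto\Omega_{t\pm h}$ are layered perturbations of $\Omega_t$, and Theorem 4.2 gives the derivatives. The integral formula follows from (ii). □

### 5.3. What fails without Hypothesis (H1)

Take $\alpha<\beta$, $\rho=0$, and $j(x,s)=a(x)s$. Then $J(\Omega)=\int_Da\,S_\Omega a$ is the *compliance*. It is also defined for symmetric conductivity tensors. If $u_0$ is the state for $A_0$, the primal and dual variational principles give

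$$\int_D(A_0-A_0A_1^{-1}A_0)\nabla u_0\cdot\nabla u_0\le J(A_0)-J(A_1)\le\int_D(A_1-A_0)\nabla u_0\cdot\nabla u_0. \tag{25}$$

**Example 5.3.** Let $N=2$ and $E=[0,\delta]^2\cup[-\delta,0]^2\subset D$. Near the origin the homogeneous equation has a solution that is homogeneous of degree $\mu=\frac4\pi\arctan\sqrt{\alpha/\beta}<1$ (Kellogg [16]). Multiply it by a radial cutoff. The transmission conditions are preserved, so the product is the state for a bounded $a$.

Since $E_t\setminus E\supset B(0,t)\setminus E$, (25) gives $J(E)-J(E_t)\ge ct^{2\mu}$. If $\beta/\alpha>3+2\sqrt2$, then $2\mu<1$ and the derivative at $t=0$ is $-\infty$. The oriented distance function of $E$ satisfies all of (H1) except the semiconcavity condition. The example also shows that $r=0$ must be excluded in Theorem 5.1.

Similarly, let $\varphi$ be smooth and equal to $-x_1x_2$ near the origin. With the same kind of data, $J(\Omega(\varphi))-J(\Omega(\varphi-t))\ge ct^\mu$. So the lower bound on $|\nabla\varphi|$ cannot be removed either.

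An increasing family of sets with $|\Omega_t|=t$ is a geodesic for the metric $|\Omega\triangle\Omega'|$. Along such a path the derivative may carry no information at all.

**Theorem 5.4.** *Let $\alpha<\beta$ and $0\ne a\in L^\infty(D)$. There is an increasing family of measurable sets $\Omega_t\subset D$, $0\le t\le|D|$, with $|\Omega_t|=t$, such that the compliance $g(t)=J(\Omega_t)$ is continuous, $g(|D|)<g(0)$, and $g'=0$ almost everywhere.*

**Proof.** (i) *An uneven splitting.* For $\lambda\in(0,1)$, let

$$m=\lambda\beta+(1-\lambda)\alpha,\qquad m_*=(\lambda/\beta+(1-\lambda)/\alpha)^{-1}.$$

As $\lambda\to0$, $m_*-\alpha\sim\lambda(\beta-\alpha)\alpha/\beta$ and $\alpha-\alpha^2/m\sim\lambda(\beta-\alpha)$. Fix $\lambda$ so that $c_1=m_*-\alpha$ is smaller than $c_2=\alpha-\alpha^2/m$. Set $\delta=(c_2-c_1)/(3(\beta-\alpha))$.

Let $\Omega^0\subset\Omega^1$ with $\Delta=J(\Omega^0)-J(\Omega^1)>0$. We claim that there is an intermediate set $\Omega'$ such that

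$$|\Omega'\setminus\Omega^0|=\lambda|\Omega^1\setminus\Omega^0|,\qquad|\lambda'-\lambda|\ge\delta,\quad\text{where }\lambda'=\frac{J(\Omega^0)-J(\Omega')}\Delta. \tag{26}$$

Let $u_0$ be the state for $\Omega^0$ and $I=\int_{\Omega^1\setminus\Omega^0}|\nabla u_0|^2$. By (25), $\Delta\le(\beta-\alpha)I$. Fill $\Omega^1\setminus\Omega^0$ with a simple laminate of proportion $\lambda$ and measurable normal $e(x)$. Its tensor has the eigenvalue $m_*$ along $e$ and the eigenvalue $m$ on $e^\perp$.

By the local character of homogenization [1, Chap. 2], the resulting tensor field is the $H$-limit of a sequence $\gamma_{\Omega_k}$ in which $\chi_{\Omega_k}$ converges weakly to the prescribed proportions. In particular the compliances converge. Changes on sets of vanishing measure do not affect the $H$-limit. So we may assume that the $\Omega_k$ are intermediate and have the volume required in (26).

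If $e$ is parallel to $\nabla u_0$, the limiting decrease of $J$ is at most $c_1I$, by (25). If $e$ is orthogonal to $\nabla u_0$, it is at least $c_2I$. The two limiting values of $\lambda'$ differ by at least $3\delta$. One of the two sequences therefore satisfies (26) for large $k$.

(ii) *Iteration.* We use Hellinger sums, as in Kakutani's theorem on product measures. There is $c>0$ such that (26) implies

$$\sqrt{\lambda\lambda'}+\sqrt{(1-\lambda)(1-\lambda')}\le1-c .$$

Start from the chain $\varnothing\subset D$ and repeatedly split each of its steps as in (26). If $\Delta=0$, use any intermediate set of the right volume. After $k$ generations, the volumes divide $[0,|D|]$ into $2^k$ intervals $T_i$. The corresponding decreases $\Delta_i$ of $J$ satisfy

$$\sum_i\sqrt{|T_i|\,\Delta_i}\le C(1-c)^k .$$

The division points of all generations are dense. Let $\Omega_t$ be the union of all the sets constructed whose volume is at most $t$. Then $|\Omega_t|=t$. The function $g$ is nonincreasing by (25) and continuous by (16). By the Cauchy–Schwarz inequality,

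$$\int_0^{|D|}\sqrt{|g'|}\,dt\le\sum_i\sqrt{|T_i|\,\Delta_i}\to0 .$$

So $g'=0$ almost everywhere, while $g(|D|)=(\alpha/\beta)\,g(0)<g(0)$. □
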